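# THE PRICE OF SEARCHING IN THE MOST INVITING BOX

Claude

*Autonomous unpublished manuscript*

In the Bayesian model of search for one of $n\ge2$ objects, we ask how much can be lost by always searching in the most inviting box. Over all priors, costs, detection probabilities and numbers of boxes, the worst ratio of the resulting expected cost to the optimal one is $4-\Theta(2^{-n/2})$. If the hiding probabilities are known, the worst ratio is $1+1/n-O(2^{-n})$. For equal costs we also find, exactly and for every $n$, the largest fraction of the best probability of success by a deadline that this strategy always secures. For two objects the fraction is about $0.6889$.

**1. Introduction.** Consider $m$ boxes and $n\ge2$ objects. A probability vector $\pi=(\pi_1,\dots,\pi_m)$ is drawn from a known prior, with $P(\pi_i>0)>0$ for every $i$. Given $\pi$, the objects are placed in the boxes independently according to $\pi$. A search of box $i$ costs $c_i>0$ and detects each object there with probability $\alpha_i\in(0,1)$, independently over objects and searches. The searcher does not observe $\pi$, and stops on finding an object.

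A strategy is an infinite sequence of boxes. It is *most inviting* if each of its searches maximizes the current probability of success per unit cost. We write $C$ for the expected cost of such a strategy, with ties broken arbitrarily, and $C^*$ for the minimal expected cost. The minimum is attained [1], [8].

The model is that of Assaf and Zamir [1]. Extending a result of Blackwell, they proved that $C=C^*$ when there is a single object, and also when $m=2$. For equal costs they showed that the most-inviting strategy need not be *uniformly optimal*, that is, it need not maximize the probability of success within each given number of searches. They left open whether it then minimizes the expected cost. Smith and Kimeldorf [8] had earlier treated known $\pi$ and a random number of objects.

General bounds on the loss come from the theory of greedy algorithms. With equal costs, the theorem of Nemhauser, Wolsey and Fisher [7] guarantees a fraction $1-1/e$ of the best probability of success by any deadline. The bound $C\le4C^*$ comes from work on min sum set cover and its extensions [2], [4], [6], [9]. Both constants are sharp in those general settings. Ghuge, Moondra and Singh [5] recently replaced $4$ by $2$ for error-free tests that are conditionally negatively associated. Refinements by curvature [3] give nothing uniform here, since the curvature can be arbitrarily close to $1$ even for $n=2$.

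None of these bounds uses the fact that the objects form a sample of size $n$ from one unknown distribution. We ask what this fact is worth. Let $\rho_n$ be the supremum of $C/C^*$ over all problems with $n$ objects, the number of boxes being unrestricted. We show that
$$4-20\cdot2^{-n/2}\le\rho_n\le4-\tfrac12\cdot2^{-n/2}.$$
For known $\pi$, the corresponding supremum lies between $1+1/n-2^{2-n}$ and $1+1/n$. Thus, as the objects become numerous, the worst ratio tends to $1$ in the classical model and to $4$ in the Bayesian one.

Section 2 contains three guarantees: for the probability of success by a deadline when costs are equal (Theorem 1), for the expected cost under any prior (Theorem 2), and for the expected cost when the odds $\pi_i/\pi_j$ are known up to a given factor (Theorem 3). Section 3 gives the corresponding examples. They show, in particular, that the constant in Theorem 1 is best possible for every $n$, and that equal costs do not make the most-inviting strategy optimal.

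**2. Bounds for the most-inviting strategy.** We first set up some notation. Call the $k$th search of box $i$ a *look* $\ell=(i,k)$, and put
$$c(\ell)=c_i,\qquad p(\ell)=\pi_i\alpha_i(1-\alpha_i)^{k-1}.$$
The random numbers $p(\ell)$ sum to $1$. Extend $c$ and $p$ additively to finite sets of looks, and define
$$F(A)=E(1-p(A))^n. \tag{1}$$
If $A$ is the set of looks made so far, $F(A)$ is the probability that nothing has been found. By convexity, the *gain* $F(A)-F(A\cup\{\ell\})$ is nonincreasing in $A$. Among the looks $(i,k)\notin A$ in a given box, it is also nonincreasing in $k$.

Let $\ell_1,\ell_2,\dots$ be the looks of a most-inviting strategy, and put
$$A_j=\{\ell_1,\dots,\ell_j\},\quad F_j=F(A_j),\quad g_j=F_{j-1}-F_j,\quad\theta_j=g_j/c(\ell_j).$$
At $A_{j-1}$ no look has a gain per unit cost above $\theta_j$. Hence the $\theta_j$ are positive and nonincreasing, and for every finite set $B$,
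$$F_{j-1}-F(A_{j-1}\cup B)\le\theta_j\,c(B\setminus A_{j-1}). \tag{2}$$
Also $\theta_j\to0$, since $\sum g_j\le1$.

The following inequality is what takes us beyond the constants $1-1/e$ and $4$.

**LEMMA 1.** *Suppose that $as^n+b(1-s)^n\ge1$ for $0\le s\le1$. Then for $x,y,z\ge0$,*
$$(x+y+z)^n-z^n\le a[(x+z)^n-z^n]+b[(y+z)^n-z^n].$$

**PROOF.** We have $a,b\ge1$, so the hypothesis remains true when $n$ is replaced by any $k$ with $1\le k\le n$. By homogeneity, $(x+y)^k\le ax^k+by^k$. Multiply by $\binom nkz^{n-k}$ and sum over $k$. □

For $\omega,\nu\ge0$ define
$$\chi(\omega,\nu)=\inf_{0<s<1}\frac{\omega s^n+\nu(1-s)^n}{1-s^n-(1-s)^n}. \tag{3}$$
This function is concave, nondecreasing in each variable and homogeneous of degree one. It vanishes when $\omega\nu=0$, and it is continuous. If $\chi>0$, Lemma 1 applies with $a=1+\omega/\chi$ and $b=1+\nu/\chi$. Thus in all cases
$$\begin{aligned}&\chi(\omega,\nu)[(x+y+z)^n-(x+z)^n-(y+z)^n+z^n]\\&\qquad\le\omega[(x+z)^n-z^n]+\nu[(y+z)^n-z^n].\end{aligned} \tag{4}$$
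We need a version of (4) in which $\omega$ varies.

**LEMMA 2.** *Let $u_0\ge\dots\ge u_d>0$, $\omega_1\ge\dots\ge\omega_d\ge0$ and $y,\nu\ge0$. Put $V(u)=(u+y)^n-u^n$. Then*
$$\sum_{j=1}^d\chi(\omega_j,\nu)[V(u_{j-1})-V(u_j)]\le\sum_{j=1}^d\omega_j(u_{j-1}^n-u_j^n)+\nu V(u_d).$$

**PROOF.** We may assume $u_0>u_d$. Give $[u_d,u_0]$ the probability density proportional to $u^{n-1}$. Let $\omega(u)=\omega_j$ on $(u_j,u_{j-1}]$, and let $\bar\omega$ be its mean. The function $\chi(\omega(u),\nu)$ is nondecreasing, while
$$V'(u)/(nu^{n-1})=(1+y/u)^{n-1}-1$$
is nonincreasing. Their covariance is therefore nonpositive. Together with Jensen's inequality, this bounds the left side of the lemma by $\chi(\bar\omega,\nu)[V(u_0)-V(u_d)]$. Now apply (4) with $x=u_0-u_d$ and $z=u_d$. □

Define
$$L(x,\nu)=1+x\log x-\nu x+\int_x^1\chi(1-x/t,\nu)\,dt,\qquad\gamma_n=\max_{0\le\nu\le1}\ \min_{0\le x\le1}L(x,\nu). \tag{5}$$
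For fixed $\nu$ write $\kappa(\omega)=\omega+\chi(\omega,\nu)$, so that
$$L(x,\nu)=(1-\nu)x+\int_x^1\kappa(1-x/t)\,dt. \tag{6}$$

**THEOREM 1.** *Suppose all costs are equal. For every prior and every $d\ge1$, the probability that a most-inviting strategy finds an object within $d$ searches is at least $\gamma_n$ times the corresponding probability for any other strategy.*

**PROOF.** Take the costs to be $1$, and let $\nu$ attain the maximum in (5). Let $B$ consist of the first $d$ looks of the other strategy. List its elements as $o_1,\dots,o_d$, beginning with those in $A_d$, in the order in which the most-inviting strategy makes them. Put $B_i=\{o_1,\dots,o_i\}$ and
$$D_i(j)=F((A_j\setminus B)\cup B_{i-1})-F((A_j\setminus B)\cup B_i),\qquad0\le j\le d.$$
Then $\sum_iD_i(0)=1-F(B)$, and the differences $\Delta_{ij}=D_i(j-1)-D_i(j)$ are nonnegative. Set
$$\lambda=g_d,\qquad\omega_j=1-\lambda/g_j,\qquad W_j=F(A_{j-1}\cup B)-F(A_j\cup B).$$
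Let $j_i$ be the largest $j\le d$ with $o_i\notin A_j$, and let $\xi_i=D_i(j_i)$. Since each $A_j\cap B$ is an initial segment of our list, we have the following facts.

(a) If $\ell_j\notin B$, telescoping gives $g_j=W_j+\sum_{i:\,j\le j_i}\Delta_{ij}$. If $\ell_j\in B$, then $W_j$ and all the $\Delta_{ij}$ vanish.

(b) If $1\le j\le j_i$, then $D_i(j-1)$ is the gain of $o_i$ at a set containing $A_{j-1}$. Hence $D_i(j-1)\le g_j$.

(c) If $o_i=\ell_j$ with $j\le d$, then $\xi_i=g_j\ge\lambda$. If $o_i\notin A_d$, then $\xi_i\le\lambda$.

Apply Lemma 2 with $u_j=1-p(A_j\cup B)$ and $y=p(B)$, and take expectations. Since $EV(u_j)=\sum_iD_i(j)$ and $D_i(d)\le\xi_i$, we obtain
$$\sum_j\omega_jW_j\ge\sum_i\Big[\sum_{j\le j_i}\chi(\omega_j,\nu)\Delta_{ij}-\nu\xi_i\Big]. \tag{7}$$
By (c),
$$1-F_d=\lambda d+\sum_{j\le d}\omega_jg_j=\sum_i\max(\lambda,\xi_i)+\sum_{j\le d:\ \ell_j\notin B}\omega_jg_j.$$
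Using (a) and (7), and then (b), we get
$$\begin{aligned}1-F_d&\ge\sum_i\Big[\max(\lambda,\xi_i)-\nu\xi_i+\sum_{j\le j_i}\kappa(\omega_j)\Delta_{ij}\Big]\\&\ge\sum_i\Big[\max(\lambda,\xi_i)-\nu\xi_i+\int_{\xi_i}^{D_i(0)}\kappa\big((1-\lambda/t)^+\big)\,dt\Big].\end{aligned}$$

It remains to show that the last bracket is at least $\gamma_nD$, where $D=D_i(0)$. If $D\le\lambda$, it is at least $(1-\nu)D=L(1,\nu)D$. If $D>\lambda$, regard it as a function of $\xi_i\in[0,D]$. It is nonincreasing on $[0,\lambda]$ and concave on $[\lambda,D]$, so its minimum is at $\lambda$ or at $D$. By (6), its values there are $L(\lambda/D,\nu)D$ and $L(1,\nu)D$. Each is at least $\gamma_nD$. □

We turn to the expected cost, with arbitrary $c_i$. Let $B_k$ now be the set of the first $k$ looks of an optimal strategy. For $\theta>0$ put
$$A(\theta)=\{\ell_j:\theta_j>\theta\},\qquad G(\theta)=F(A(\theta)),\qquad\Phi(\theta)=\min_{k\ge0}\,[F(B_k)+\theta c(B_k)].$$
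By (2), every finite set $B$ satisfies
$$G(\theta)\le F(A(\theta)\cup B)+\theta c(B\setminus A(\theta))\le F(B)+\theta c(B). \tag{8}$$
In particular $G\le\Phi$. The next lemma improves on this by considering the looks common to the two strategies.

**LEMMA 3.** *Let $a=5\cdot2^{n-1}$ and $b=a/9$. Then for all $\theta>0$,*
$$aG(\theta)+G(a\theta)\le a\Phi(\theta)+\Phi(b\theta).$$

**PROOF.** By convexity,
$$\big(a^{-1/(n-1)}+b^{-1/(n-1)}\big)^{n-1}\le2^{n-2}(1/a+1/b)=1.$$
Hölder's inequality then shows that $a$ and $b$ satisfy the hypothesis of Lemma 1.

Write $A=A(\theta)$. Let $B$ and $B'$ be sets among the $B_k$ attaining $\Phi(\theta)$ and $\Phi(b\theta)$. Since $b>1$, the two minimality conditions give $c(B')\le c(B)$, and so $B'\subseteq B$. Put $I=A\cap B$ and $w=F(B)-F(A\cup B)$. The first inequality in (8) reads
$$w+\theta c(I)\le\Phi(\theta)-G(\theta). \tag{9}$$

Let
$$x=p(A\setminus B),\quad z=1-p(A\cup B),\quad z_1=1-p(A\cup B'),\quad z_2=1-p(A).$$
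Then $z\le z_1\le z_2$, and
$$1-p(B)=x+z,\qquad1-p(I\cup B')=x+z_1,\qquad1-p(I)=x+z_2.$$
On $t>0$, the derivative of $H(t)=(x+t)^n-bt^n$ can change sign only from positive to negative. Hence $H(z_1)\ge\min(H(z),H(z_2))$. Lemma 1 with $y=z_2-z$ now gives
$$H(z_2)-H(z_1)\le\max(0,H(z_2)-H(z))\le a[(x+z)^n-z^n].$$
Taking expectations and using (8), we find
$$F(I)\le F(I\cup B')+b[F(A)-F(A\cup B')]+aw\le\Phi(b\theta)+aw.$$
Finally, (8) at $a\theta$ yields
$$G(a\theta)\le F(I)+a\theta c(I)\le\Phi(b\theta)+a[w+\theta c(I)],$$
and (9) completes the proof. □

**THEOREM 2.** *For every prior, and all costs and detection probabilities,*
$$C\le\big(4-\tfrac12\cdot2^{-n/2}\big)C^*.$$

**PROOF.** We first express the costs through norms in $L^2(\mathbb R)$, using the substitution familiar from Hardy's inequality. Put
$$\varphi(s)=e^{-s/2}\Phi(e^s),\qquad\psi(s)=e^{-s/2}G(e^s),$$
$$X=\|\psi\|^2,\qquad Y=\|\varphi\|^2,\qquad Q=\|\varphi'\|^2,\qquad Z=\sum_jc(\ell_j)g_j\le\max_ic_i.$$

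The function $\Phi$ is concave, nondecreasing and at most $1$, with $\Phi(0+)=0$. For $c(B_k)\le t<c(B_{k+1})$,
$$F(B_k)\ge\sup_\theta\,[\Phi(\theta)-\theta t]=\int_0^\infty(\Phi'(\theta)-t)^+\,d\theta.$$
Integration over $t$ gives $\int(\Phi')^2\le2C^*$. By the Cauchy–Schwarz inequality $\Phi(\theta)^2=o(\theta)$ as $\theta\to0$, so $\varphi$ tends to $0$ at both $\pm\infty$. Since $\varphi'+\varphi/2=e^{s/2}\Phi'(e^s)$, squaring and integrating gives
$$Y+4Q=4\int_0^\infty(\Phi')^2\le8C^*. \tag{10}$$

As $G\le\Phi$, we have $F_j\to0$, and so $G(\theta)^2=\sum_{j:\,\theta_j\le\theta}(F_{j-1}^2-F_j^2)$. Therefore
$$X=\int_0^\infty\frac{G(\theta)^2}{\theta^2}\,d\theta=\sum_j\frac{F_{j-1}^2-F_j^2}{\theta_j}=2C-Z. \tag{11}$$

Let $\delta=a^{-1/2}$, and let $U$ denote translation by $\log a$. Lemma 3 says that
$$\psi(s)+\delta\psi(s+\log a)\le\varphi(s)+(\delta/3)\varphi(s+\log b).$$
Taking norms, we obtain
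$$(1+\delta)^2X-\delta\|\psi-U\psi\|^2\le(1+\delta/3)^2Y. \tag{12}$$
Both $\psi$ and $\zeta=\varphi-\psi$ are nonnegative, so $\|\zeta-U\zeta\|^2\le2\|\zeta\|^2\le2(Y-X)$. Also $\|\varphi-U\varphi\|^2\le Q\log^2a$. Consequently
$$\|\psi-U\psi\|^2\le\tfrac53\|\varphi-U\varphi\|^2+\tfrac52\|\zeta-U\zeta\|^2\le\tfrac53Q\log^2a+5(Y-X).$$
Since $\delta\log^2a\le16/e^2<12/5$, substitution in (12) gives
$$[(1+\delta)^2+5\delta]X\le[(1+\delta/3)^2+5\delta](Y+4Q).$$
The two brackets differ by at least $4\delta/3$, and the first is less than $10/3$ because $\delta^2\le1/10$. By (10) and (11),
$$2C-Z\le8(1-2\delta/5)C^*. \tag{13}$$

To remove $Z$ we use the histogram argument of [4], retaining a term that is usually discarded. Let $t(f)=\min\{c(B_k):F(B_k)\le f\}$, so that $C^*=\int_0^1t(f)\,df$. By (2), $t(f)\ge(F_{j-1}-f)/\theta_j$ for every $j$. Hence
$$C^*\ge\sum_j\int_{F_j/2}^{F_{j-1}/2}\frac{F_{j-1}-f}{\theta_j}\,df=\frac{2C+Z}8.$$
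Together with (13), this gives $C\le(4-4\delta/5)C^*$. Finally, $4\delta/5=\frac45\sqrt{2/5}\;2^{-n/2}>\frac12\cdot2^{-n/2}$. □

A different argument applies when the odds between boxes are known approximately. Let $C^*(\pi)$ denote the minimal expected cost for a searcher who is told $\pi$.

**THEOREM 3.** *Suppose that $\pi_i\pi'_j\le K\pi'_i\pi_j$ for all $i,j$ and all $\pi,\pi'$ in the support of the prior. Then*
$$C\le K(1+1/n)\,EC^*(\pi)\le K(1+1/n)\,C^*.$$
*In particular, $C\le(1+1/n)C^*$ when $\pi$ is known.*

**PROOF.** Fix $\pi$ in the support. The hypothesis and our standing assumption make all its coordinates positive. For $\ell\notin A$ put
$$x(\ell,A)=\frac{p(\ell)}{1-p(A)},\qquad h(\ell,A)=1-(1-x(\ell,A))^n,\qquad R(\ell,A)=\frac{c(\ell)}{h(\ell,A)}.$$
The map $x\mapsto1-(1-x)^n$ is increasing and concave and vanishes at $0$. So if $x$ is multiplied by some factor, $h$ is multiplied by a number between $1$ and that factor.

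Take $A=A_{j-1}$, and let primes refer to another point $\pi'$ of the support. The ratios $x(\ell,A)/x'(\ell,A)$ all lie in an interval $[\mu,K\mu]$. It contains $1$, because both $x$ and $x'$ sum to $1$ over $\ell\notin A$. The ratios $h/h'$ thus lie in the same interval, and
$$h(\ell,A)\,h'(\ell_j,A)\le K\,h(\ell_j,A)\,h'(\ell,A).$$
Average over $\pi'$ under the posterior distribution at $A$. Since $\ell_j$ is most inviting, we obtain
$$R(\ell_j,A_{j-1})\le KR(\ell,A_{j-1})\qquad\text{for all }\ell\notin A_{j-1}. \tag{14}$$

Let $o_1,o_2,\dots$ be the looks of a strategy that is optimal for this $\pi$. Put
$$B_k=\{o_1,\dots,o_k\},\quad r_k=1-p(B_k),\quad R_k=R(o_k,B_{k-1}),\quad M_k=\max_{l\le k}R_l.$$
(A similar monotone replacement is used in [5].) Then $r_k\to0$ and $C^*(\pi)=\sum_k(r_{k-1}^n-r_k^n)R_k$. Define a nonincreasing function on $(0,1]$ by $M(f)=M_k$ for $r_k^n<f\le r_{k-1}^n$.

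Write $f_j=(1-p(A_j))^n$, and let $o_k$ be the first optimal look outside $A_{j-1}$. Then $B_{k-1}\subseteq A_{j-1}$, so $f_{j-1}\le r_{k-1}^n$ and $R(o_k,A_{j-1})\le R_k\le M(f_{j-1})$. By (14), the cost of the most-inviting strategy given $\pi$ is
$$\sum_j(f_{j-1}-f_j)R(\ell_j,A_{j-1})\le K\int_0^1M(f)\,df. \tag{15}$$

If an optimal strategy searches two different boxes in succession, the first is at least as inviting as the second at the earlier stage. Otherwise interchanging them would lower the cost ([1], Lemma 1). Thus
$$R_k\le R(o_{k+1},B_{k-1})\le(r_{k-1}/r_k)R_{k+1},$$
where the first inequality is immediate if the two looks are in the same box. It follows that $R_l\ge(r_{l-1}/r_{k-1})R_k$ for $l\ge k$.

Divide the indices into maximal runs on which $M_k$ is constant. If a run extends from $k$ to $k'\le\infty$, then $R_k=M_k$, and
$$\sum_{l=k}^{k'}(r_{l-1}^n-r_l^n)R_l\ge M_k\int_{r_{k'}}^{r_{k-1}}\frac r{r_{k-1}}\,d(r^n)\ge\frac n{n+1}M_k(r_{k-1}^n-r_{k'}^n).$$
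The last step holds because the mean of $r/r_{k-1}$ under $d(r^n)$ is smallest when the lower limit is $0$. Summing over the runs gives $\int_0^1M\le(1+1/n)C^*(\pi)$. Substitute this in (15) and average over $\pi$. □

**3. Examples.** It is convenient to start from *perfect* problems, in which every $\alpha_i=1$ and a strategy is an ordering of the boxes. The *rate* of a search is its gain divided by its cost. The *failure curve* of a strategy plots the probability of having found nothing against the cost spent, with linear interpolation between searches. If all costs equal $c$, the expected cost is the area under this curve plus $c/2$.

**LEMMA 4.** *Let $\sigma$ be a most-inviting order and $\tau$ any order in a perfect problem. There is a sequence of problems as in Section 1, with the same $n$, having the following properties. Each has equal costs, equal detection probabilities and a unique most-inviting strategy, and the common cost tends to $0$. The failure curves of that strategy and of a second strategy converge, uniformly and in area, to those of $\sigma$ and $\tau$.*

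**PROOF.** We make four changes, each of which alters the two curves arbitrarily little.

First, multiply the costs by factors close to $1$ that increase along $\sigma$ and make all costs rational. The order $\sigma$ remains most inviting.

Second, let $J$ be a large common denominator. Replace box $i$ by a block of $Jc_i$ boxes of cost $1/J$. Let the prior give the whole of $\pi_i$ to one uniformly chosen member of the block, these choices being independent of each other and of $\pi$. Searching block after block leaves both curves unchanged. The rate is constant within a block, and the rates offered by other boxes can only fall, so the refinement of $\sigma$ is most inviting.

Third, add small prior weights at the unit vectors, positive and strictly decreasing along this order, and normalize. Every box in the order now has positive gain and is strictly most inviting at its turn.

Finally, give all boxes a detection probability $\alpha$ close to $1$. By continuity, the most-inviting strategy follows the order for one full round. The round fails with probability $(1-\alpha)^n$ whatever $\pi$ is, and then the original problem recurs. So this strategy repeats the order forever. For the second strategy, repeat the refinement of $\tau$. In both cases the area is that of the first round divided by $1-(1-\alpha)^n$. □

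Our first two examples use a device similar to the usual bad examples for greedy covering (compare [4]). A *star* consists of a *center*, of cost $c$, and $N$ *decoys*. Choose $t_1>\dots>t_{N+1}>0$ and $s_1,\dots,s_N\in(0,1)$, and put
$$u_k=s_k^n,\quad v_k=(1-s_k)^n,\quad w_k=\frac{c(t_k-t_{k+1})}{1-u_k-v_k},\quad w_0=ct_{N+1}-\sum_{k=1}^Nw_kv_k.$$
We require $w_0\ge0$. With prior weight $w_k$, the vector $\pi$ puts $s_k$ on decoy $k$ and $1-s_k$ on the center. With weight $w_0$, it puts everything on the center. Decoy $k$ costs $w_k(1-v_k)/t_k$. We leave the weights unnormalized, which affects none of the ratios below.

While the center is unsearched, decoy $k$ offers the rate $t_k$. After decoys $1,\dots,k-1$ have been searched, the center offers the gain
$$w_0+\sum_{l=1}^{k-1}w_lv_l+\sum_{l=k}^Nw_l(1-u_l)=ct_k.$$
Hence it is most inviting to search the decoys in order and then the center, at the rates $t_1,\dots,t_{N+1}$. If instead the center is searched first, its rate is $t_1$, and decoy $k$ then offers the rate $t_ku_k/(1-v_k)$.

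**EXAMPLE 1.** *The constant $\gamma_n$ of Theorem 1 is best possible for every $n\ge2$.*

By (6),
$$L(x,\nu)=(1-\nu)x+x\int_1^{1/x}\kappa(1-1/r)\,dr. \tag{16}$$
The integral is a convex function of its upper limit, so $L$ is convex in $x$. It is also concave in $\nu$ and continuous on $[0,1]^2$. By the minimax theorem it has a saddle point $(x,\nu)$, with value $\gamma_n$.

This point is interior. Since $L(y,0)=1+y\log y$ and $L(1,\nu)=1-\nu$, we have $1-1/e\le\gamma_n<1$. Thus $\nu<1$ and $0<x<1$. By (3), for $\omega>0$,
$$\chi(\omega,\varepsilon)/\varepsilon=\chi(\omega/\varepsilon,1)\uparrow\infty\qquad\text{as }\varepsilon\downarrow0.$$
So $L(x,\cdot)$ has infinite slope at $0$. Therefore $\nu>0$, and also $\gamma_n>L(x,0)\ge1-1/e$.

For $\omega,\nu>0$ the infimum in (3) is attained, since the quotient tends to infinity at both endpoints. The minimizer $s(\omega)$ is unique, being a zero of the nonnegative, strictly convex function $(\omega+\chi)s^n+(\nu+\chi)(1-s)^n-\chi$. Hence $\chi$ is continuously differentiable there. With $u=s(\omega)^n$ and $v=(1-s(\omega))^n$,
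$$\kappa'=\frac{1-v}{1-u-v},\qquad\chi_\nu=\frac v{1-u-v}.$$
In the integrals below these functions are evaluated at $\omega=1-x/t$. Both partial derivatives of $L$ vanish at the saddle point. Differentiating (5) in $\nu$, and differentiating (16) in $x$ and integrating by parts, we get
$$\int_x^1\chi_\nu\,dt=x,\qquad\int_x^1\kappa'\,\frac{dt}t=1-\nu. \tag{17}$$
Homogeneity gives $\kappa=\omega\kappa'+\nu\chi_\nu$. So by (6) and (17),
$$\gamma_n=\int_x^1\kappa'\,dt+\nu x. \tag{18}$$

Fix $x'\in(x,1)$. Take a star with $c=1$, a fine partition $1=t_1>\dots>t_{N+1}=x'$, and $s_k=s(1-x/t_k)$. As the mesh tends to $0$, we have $\sum w_kv_k\to\int_{x'}^1\chi_\nu\,dt<x'$, so eventually $w_0>0$.

Let the mesh tend to $0$, and then let $x'\downarrow x$. The total cost of the decoys tends to $1-\nu$ by (17), and their total gain tends to $\int_x^1\kappa'\,dt$. The center is then searched at a rate tending to $x$. By (18), the fall of the most-inviting failure curve over $[0,1]$ tends to $\gamma_n$. Searching the center first gives a fall of $1$. Lemma 4 now proves the claim, with $d=J$.

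**REMARK 1.** For $n=2$ we have $\chi(\omega,\nu)=\sqrt{\omega\nu}$. As the saddle point is interior, we may maximize first, over all $\nu\ge0$. This gives
$$\gamma_2=\min_{0<x\le1}\left\{1+x\log x+\frac{\big(\sqrt{1-x}-x\operatorname{artanh}\sqrt{1-x}\big)^2}{4x}\right\}\approx0.6889.$$
For general $n$, take $s=1-e^{-1/n}$ in (3), so that $v=1/e$ and $u\le n^{-n}$. Then $L(1/e,\nu)\le1-1/e+u/(1-u-v)$ for all $\nu\in[0,1]$. Thus
$$1-1/e<\gamma_n\le1-1/e+3n^{-n}.$$

**EXAMPLE 2.** *Let $\eta=(2^n-1)^{-1/2}$. Even among problems with equal costs and equal detection probabilities,*
$$\sup\frac C{C^*}\ge\left(\frac{2+\eta+\eta^2}{1+3\eta}\right)^2\ge4-20\cdot2^{-n/2}. \tag{19}$$

Put $r=\eta^{-1/N}$. Take $T$ stars on disjoint sets of boxes and add their prior weights. In star $l$, let
$$c=r^l,\qquad t_k=r^{-2(l+k-1)},\qquad s_k=\tfrac12.$$
Then $t_{N+1}=\eta^2t_1$ and $w_0=0$. Each decoy of star $l$ costs $r^l(1-r^{-2})/(1-\eta^2)$. Searching a center first multiplies the rates of its decoys by $\eta^2=r^{-2N}$.

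Searches in one star do not affect the gains in another. Let $\sigma$ merge the decoys-first orders of the stars by decreasing rate; this order is most inviting. Let $\tau$ merge the center-first orders in the same way. Put $\beta=(1+1/r)/(1+\eta)$. Summing a geometric series shows that, for $2N\le i\le T$, the boxes searched at rate $r^{-2i}$ have total cost
$$(\eta+\beta)r^i\quad\text{under }\sigma,\qquad(1+\beta\eta)r^i\quad\text{under }\tau.$$
For fixed $N$, only a bounded number of other values of $i$ occur, and their total costs are $O(r^i)$, uniformly in $T$.

If an order has nonincreasing rates $\theta_j$ and costs $c_j$, the area under its failure curve is $\frac12\sum_{j,k}c_jc_k\min(\theta_j,\theta_k)$. When the total cost at rate $r^{-2i}$ is $y_ir^i$, this equals $\frac12\sum_{i,i'}y_iy_{i'}r^{-|i-i'|}$. As $T\to\infty$, the ratio of the two areas therefore tends to $(\eta+\beta)^2/(1+\beta\eta)^2$. As $N\to\infty$ we have $\beta\to2/(1+\eta)$, and Lemma 4 gives the first inequality in (19).

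For the second, use $2^{-n/2}=\eta/\sqrt{1+\eta^2}$ to get
$$\frac{2+\eta+\eta^2}{1+3\eta}=2-\frac{\eta(5-\eta)}{1+3\eta}\ge2-5\cdot2^{-n/2},$$
and then use $y^2\ge4y-4$.

For $n=2$ the middle term of (19) exceeds $1.13$. So, for general priors, the equal-cost question raised in Example 3 of [1] has a negative answer.

**REMARK 2.** The bound (19) persists when the uncertainty about $\pi$ is arbitrarily small in absolute terms. Fix $0<\varepsilon<\frac12$. Before the last step of Lemma 4, add a box of cost $1/J$, with unit vector $\pi^0$. Replace $\pi$ by $\pi^0$ with probability $1-\varepsilon$, and by $(1-\varepsilon)\pi^0+\varepsilon\pi$ otherwise. The new box is searched first, after which every failure probability is $\varepsilon^{n+1}$ times its former value. The extra cost is negligible as $J\to\infty$. Theorem 3 shows that a small uncertainty about the *odds* cannot have this effect for large $n$.

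**EXAMPLE 3.** *For known $\pi$, the ratio $C/C^*$ can exceed $1+1/n-2^{2-n}$.*

Take one large box with probability $\frac12$ and cost $1-2^{-n}$. Add $N$ small boxes, each with probability $1/(2N)$ and cost $n/(2N)$. With perfect detection, the large box initially offers the rate $1$, and each small box offers less. Hence, for a common detection probability $\alpha$ close to $1$, the most-inviting strategy begins with the large box, and $C\ge1-2^{-n}$.

Compare this with searching the small boxes, then the large one, and repeating. As $\alpha\to1$ and then $N\to\infty$, the expected cost tends to
$$n\int_{1/2}^1r^n\,dr+2^{-n}(1-2^{-n})<\frac n{n+1}+2^{-n}.$$
The claim follows, since
$$\frac{1-2^{-n}}{n/(n+1)+2^{-n}}\ge\Big(1+\frac1n\Big)\Big(1-\frac52\,2^{-n}\Big)>1+\frac1n-2^{2-n}.$$

**4. Concluding remarks.** The improvements in Theorems 1 and 2 depend on conditional independence, and not merely on there being few objects. Suppose that, in a star with two objects, the weight $w_k$ placed one object in decoy $k$ and the other in the center. The formulas for a star would then hold with $u_k=v_k=0$. Taking $x=1/e$ in the construction of Example 1, and treating $\eta$ as a free parameter tending to $0$ in that of Example 2, would restore the constants $1-1/e$ and $4$.

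For the expected cost we have found the order of $4-\rho_n$, but not the value of $\rho_n$. The constants $\frac12$ and $20$ are far apart, and for two objects our bounds give only $1.13<\rho_2\le3.75$. We do not know whether $2^{n/2}(4-\rho_n)$ has a limit.

The priors in Example 2 are concentrated on edges of the simplex, whereas those of Theorem 3 stay away from its boundary. The Dirichlet priors singled out in [1] belong to neither class. Theorems 1 and 2 apply to them, but we have not determined the worst loss within that family.
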